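# The price of ridge-like stability in variable selection and the limits of convex penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Broken adaptive ridge regression aims to combine the selection and estimation consistency of $L_0$ penalization with the stability of ridge regression. This paper studies how far any method can do so in the Gaussian linear model. Call an estimator $L$-stable if its fitted values are $L$-Lipschitz in the response. Least squares with any convex penalty that does not depend on the response is 1-stable.

Suppose that $\beta$ has at most $q$ nonzero entries, each of size at least $a$, and that $\|\beta\|\le A$. Put $\tau=\sigma(\ln p/n)^{1/2}$, and assume that $n^\alpha\le q\le p\le n$, $a\gtrsim\tau$, and $A/a$ lies between $\sqrt q$ and a power of $n$. For large $n$ we construct designs, with condition number arbitrarily close to 1, on which every $(1+c\tau/a)$-stable estimator that avoids false positives with probability $1/2$ has worst-case bias at least $cA\tau/a$. Both orders are sharp. In particular, when $A=1$ and $a\asymp\tau$, no such convex penalty is uniformly consistent for both selection and estimation on these designs, even if it is nonseparable and tailored to the design.

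For unbounded coefficients and any design with bounded sparse eigenvalues, a geometric invariant determines the best error of a 1-stable estimator without false positives, up to a factor of order $(q\ln p)^{1/2}$. This invariant is exponential in $q$ in the worst case, and at least exponential in $q/\sqrt n$ for standard Gaussian designs.

**Keywords:** Convex penalty; Feature selection; Irrepresentable condition; Minimax lower bound; Oracle estimator; Stability

## 1. Introduction

A sparse regression method should identify the active covariates and estimate their coefficients accurately. Penalizing the $L_0$ norm does both, but is unstable [3]. Ridge regression is stable, but selects nothing. Dai et al. [5] proved an oracle property for the broken adaptive ridge (BAR) estimator on well-conditioned designs, and argued that it keeps the stability of the ridge estimator from which it starts. The BAR thresholding function has a jump, however, which leaves open whether any method combines these properties. Every convex penalty gives fitted values that are 1-Lipschitz in the response, as ridge regression does. The question therefore contains a more basic one: is nonconvexity needed for simultaneous selection and estimation?

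Earlier work mostly treats one penalty at a time. The Lasso needs an irrepresentable condition to select consistently [19, 20], and there are analogous conditions for the Elastic Net [9] and for decomposable penalties [10]. Nonconvex penalties avoid such conditions [6, 12, 17]. These results do not exclude a better convex penalty adapted to the design, and such penalties have been proposed [7]; see [14] for optimal convex penalties in noiseless recovery.

Some lower bounds cover whole classes of methods. Zhang et al. [18] treat coordinate-separable penalties on ill-conditioned designs. Celentano and Montanari [4] establish a gap between convex and Bayes procedures under proportional asymptotics. Xu et al. [16] show that methods which discard duplicated covariates lack leave-one-out stability. Leeb and Pötscher [11] show that sparse estimators perform badly when some coefficients are barely detectable. Our main lower bound concerns nearly orthogonal designs and detectable coefficients, and places no restriction on the form of the estimator.

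Our key contribution is a sharp trade-off between stability, selection and estimation, in the regime described in the abstract. A Lipschitz constant of $1+C\tau/a$ is enough for the oracle property on every well-conditioned design. If it is lowered to $1+c\tau/a$, then on some such designs an estimator without false positives must have bias proportional to the size of the whole coefficient vector. Second, for unbounded coefficients, we relate the cost of 1-stability on a given design to the length of the longest path traced by successive least squares refits. This also yields a norm penalty that controls false positives without an irrepresentable condition. Lastly, we bound that length and show that the obstruction occurs for standard Gaussian designs too.

Section 2 defines stability. Section 3 states the results, and Section 4 contains concluding remarks. All proofs are in the Appendix.

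## 2. Stable estimators

Consider the model
$$
y=X\beta+\varepsilon,\qquad X=(x_1,\dots,x_p)\in\mathbb R^{n\times p},\qquad \|x_j\|^2=n,
$$
where $\|\cdot\|$ is the Euclidean norm. Put $\tau=\sigma(\ln p/n)^{1/2}$, where $\sigma^2$ is the error variance. For $1\le q\le p$, $a>0$ and $A\in(0,\infty]$, let
$$
\mathcal B(q,a,A)=\{\beta:\ \|\beta\|_0\le q,\ \ |\beta_j|\ge a\text{ whenever }\beta_j\ne0,\ \ \|\beta\|\le A\}.
$$
An estimator $\hat\beta(y)$ may depend in any way on $X,\sigma,q,a$ and $A$. It is *$L$-stable* if
$$
\|X\hat\beta(y)-X\hat\beta(y')\|\le L\|y-y'\|\quad\text{for all }y,y'.
$$
It *controls false positives at level $\delta$* on $\mathcal B$ if
$$
\Pr{}_\beta\{\operatorname{supp}(\hat\beta)\subset\operatorname{supp}(\beta)\}\ge1-\delta\quad\text{for all }\beta\in\mathcal B .
$$
For fixed $\delta$ this is weaker than uniform selection consistency. In particular, it allows false negatives.

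**Remark 1.** [Penalized least squares] Suppose that $\hat\beta$ minimizes $\|y-X\beta\|^2/2+\Omega(\beta)$, where $\Omega$ does not depend on $y$ and $\Omega(\beta)+\zeta\|X\beta\|^2/2$ is convex for some $\zeta\in[0,1)$. Let $\theta,\theta'$ be the fits at $y,y'$. Adding the two optimality conditions gives $(1-\zeta)\|\theta-\theta'\|^2\le\langle y-y',\theta-\theta'\rangle$. Hence $\hat\beta$ is $(1-\zeta)^{-1}$-stable. In particular, ridge regression, the Lasso, the Elastic Net [21], SLOPE [1] and the trace Lasso [7] are 1-stable for fixed tuning parameters.

**Remark 2.** [Orthogonal case] Let $X^\top X=nI$ and $a>4\tau$. Under Gaussian errors, soft thresholding at $2\tau$ is 1-stable and selects the true model with probability at least $1-1/p$. Its error is $O(\tau\sqrt q)$, whatever the value of $A$. Thus stability costs only a logarithmic factor in this case. The BAR thresholding function [5, Eq. (5)] is discontinuous, so it is not $L$-stable for any $L$.

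## 3. Selection and estimation under stability

### 3.1. A sharp trade-off

Fix $\kappa>1$, $\alpha\in(0,1)$ and $\omega>0$. We use the following conditions.

- (C1) $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$.
- (C2) The eigenvalues of $X^\top X/n$ lie in $[1/\kappa,\kappa]$.
- (C3) $n^\alpha\le q\le p\le n$, $\ a\ge8\kappa\tau$, and $\sqrt q\le A/a\le n^\omega$.

Condition (C2) is the design condition of [5]. Here $\kappa$ may be arbitrarily close to 1.

**Theorem 1 (Lower bound).** *Assume (C1). There are constants $c>0$ and $n_0$, depending only on $\kappa,\alpha,\omega$, such that for $n\ge n_0$ and $n^\alpha\le p\le n$ some design satisfying (C2) has the following property. For all $q,a,A$ satisfying (C3), every $(1+c\tau/a)$-stable estimator that controls false positives at level $1/2$ on $\mathcal B(q,a,A)$ satisfies*
$$
\sup_{\beta\in\mathcal B(q,a,A)}\|E_\beta\hat\beta-\beta\|\ \ge\ c\,\frac{A\tau}{a}.
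$$

The mechanism is as follows. To return zero for a variable when it is inactive, a stable estimator must shrink it when it is active. A variable that has correlation $\pm\rho/\sqrt m$ with $m$ others picks up their shrinkage, multiplied by about $\rho\sqrt m$. To be kept out of the model, it must be shrunk by that amount in turn. Layers of such variables compound the effect.

The next theorem shows that both orders in Theorem 1 are sharp. Part (i) is essentially the known oracle property of the minimax concave penalty [17].

**Theorem 2 (Attainment).** *Assume (C1), (C2), $p\ge4$ and $a\ge8\kappa\tau$. Put $\zeta=4\kappa\tau/a$, and let $\tilde\beta$ minimize*
$$
\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^p\int_0^{|\beta_j|}(2\tau-\zeta u/\kappa)_+\,du .
$$
*The following hold for every $\beta\in\mathcal B(q,a,A)$.*

*(i) The estimator $\tilde\beta$ is $(1+8\kappa\tau/a)$-stable. With probability at least $1-1/p$ it selects the true model and equals the least squares estimator on that model. Moreover, $E\|\tilde\beta-\beta\|\le3\sigma(\kappa q/n)^{1/2}$.*

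*(ii) The estimator $(1-\zeta)\tilde\beta$ is a least squares estimator with a convex penalty, and has the same support as $\tilde\beta$. If $A/a\ge\sqrt q$, then $E\|(1-\zeta)\tilde\beta-\beta\|\le7\kappa A\tau/a$.*

Thus there is a threshold at $L-1\asymp\tau/a$. Below it, on the worst design, no method improves in order on shrinking the entire oracle estimator by a common factor.

**Corollary 1.** *Assume (C1). Fix $\sigma$ and $M\ge8\kappa$, and let $q=\lceil n^\alpha\rceil\le p\le n$. There are designs satisfying (C2) on which no sequence of 1-stable estimators is uniformly consistent on $\mathcal B(q,M\tau,1)$ for both selection and estimation. On the same designs, a 2-stable estimator selects consistently and has error $O(n^{(\alpha-1)/2})$, uniformly on this set.*

Indeed, (C3) holds for large $n$ with $\omega=1$, so uniform selection consistency forces a bias of at least $c/M$ at some $\beta$. By Gaussian concentration, $\|\hat\beta-\beta\|$ is within $O_p(n^{-1/2})$ of its mean. Consistency therefore fails in probability as well as in mean.

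### 3.2. Convex penalties on a given design

We now take $A=\infty$, allow $p>n$, and consider one design at a time. Let $V_S$ be the span of $\{x_j:j\in S\}$, and let $P_S$ be the orthogonal projection onto it. A *refitting path* is a finite sequence $\theta_i=P_{S_i}\theta_{i-1}$ with $|S_i|\le q$. Define the *refitting length*
$$
\ell_q(X)=\sup\Big\{\sum_i\|\theta_i-\theta_{i-1}\|:\ \theta_0\in V_{S_0},\ |S_0|\le q,\ \|\theta_0\|=1\Big\}.
$$
Taking $S_1=\emptyset$ shows that $\ell_q(X)\ge1$. For orthogonal designs, $\ell_q(X)=\sqrt q$. That products of projections onto finitely many subspaces of $\mathbb R^n$ trace paths of bounded length was shown by Güntürk and Thao [8]. We replace (C2) by a weaker condition.

- (D1) $\|\beta\|^2/\kappa\le\|X\beta\|^2/n\le\kappa\|\beta\|^2$ whenever $\|\beta\|_0\le2q$.

Given $\beta^{(0)}=\beta\in\mathbb R^p$ and models $S_i$ of size at most $q$, let $\beta^{(i)}$ be the vector supported in $S_i$ with $X\beta^{(i)}=P_{S_i}X\beta^{(i-1)}$. Define
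$$
\|\beta\|_X=\sup\sum_i\|\beta^{(i)}-\beta^{(i-1)}\|_1 ,
$$
where the supremum is over all finite sequences of such models. The construction resembles that of the extremal norms of Rota and Strang [13]. For orthogonal designs it gives the $L_1$ norm.

**Theorem 3.** *Assume (C1). Let $a>0$, $\delta\in(0,1/2]$ and $\mathcal B=\mathcal B(q,a,\infty)$, and let $\Phi$ be the standard normal distribution function.*

*(i) For any design, every 1-stable estimator that controls false positives at level $\delta$ on $\mathcal B$ satisfies*
$$
\sup_{\beta\in\mathcal B}E\|X\hat\beta-X\beta\|\ge\sigma\,\Phi^{-1}(1-\delta)\,\ell_q(X).
$$

*(ii) Under (D1), $\|\cdot\|_X$ is a norm. Let $\hat\beta$ minimize $\|y-X\beta\|^2/2+\lambda\|\beta\|_X$ with $\lambda=\sigma\{2n\ln(p/\delta)\}^{1/2}$. Then $\hat\beta$ is 1-stable, controls false positives at level $\delta$ on $\mathcal B$, and satisfies*
$$
\sup_{\beta\in\mathcal B}E\|X\hat\beta-X\beta\|\le5\sigma\{\kappa q\ln(p/\delta)\}^{1/2}\ell_q(X).
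$$
*If $a\ge4\kappa\sigma\ell_q(X)\{q\ln(p/\delta)/n\}^{1/2}$, it selects the true model with probability at least $1-\delta$.*

*(iii) Assume (D1), let $\Omega$ be any norm, and let $K\ge1$. Suppose that for every $\beta\in\mathcal B$, with probability at least $0.9$, there are $\lambda\ge0$ and a minimizer $\hat\beta$ of $\|y-X\cdot\|^2/2+\lambda\Omega(\cdot)$ with no false positives and $\|X\hat\beta-X\beta\|\le K\sigma$. Then $K^2\ge\ell_q(X)/(4\sqrt{\kappa q})$.*

In part (iii), $\lambda$ may depend on both $y$ and $\beta$. For norm penalties, a large refitting length therefore cannot be overcome by cross-validation, information criteria or any other tuning rule.

### 3.3. High-dimensional setting

It remains to determine how large the refitting length is.

**Theorem 4.** *(i) Under (D1), $\ell_q(X)\le(8\kappa)^q$.*

*(ii) For every $\kappa>1$ there is $c>0$ such that, for all $q\le p\le n$, some design satisfying (C2) has $\ell_q(X)\ge ce^{cq}$.*

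*(iii) Let $X$ be obtained by standardizing the columns of a matrix of independent standard normal variables. Let $q\le\min(n,p)$ and $D=\lfloor(q-1)/\lceil64\sqrt n\rceil\rfloor$. Then $\ell_q(X)\ge4^D$ with probability at least $1-2^{-D}$.*

Fix $a$ and $\sigma$, and combine Theorems 3 and 4. If $q=o(\ln n)$, the norm penalty of Theorem 3(ii) with $\delta=1/n$ is uniformly consistent on $\mathcal B(q,a,\infty)$ for both selection and estimation, on every design satisfying (C2). If $q/\ln n\to\infty$, then on some such designs no 1-stable estimator is.

For a standard Gaussian design, suppose that $q\le\min(n,p)$ and $q/(\sqrt n\ln n)\to\infty$. With probability tending to 1, every 1-stable estimator that controls false positives at a fixed level $\delta<1/2$ on $\mathcal B(q,a,\infty)$ has worst-case prediction error larger than any fixed power of $n$. The order $\sqrt n$ is correct up to logarithmic factors. Indeed, when $q=o\{(n/\ln p)^{1/2}\}$, the pairwise correlations are small enough for the irrepresentable condition to hold on all supports at once [19].

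The worst case here is taken after $X$ is drawn. For one $\beta$ fixed in advance, the Lasso can select consistently with $q$ of order $n/\ln p$ [15].

## 4. Discussion

Under (C1)–(C3), the stability of ridge regression is in general incompatible with the joint selection and estimation performance of $L_0$ penalization. The excess Lipschitz constant needed is of order $\tau/a$, so it is small when all signals are strong. It cannot be removed, and the minimax concave penalty uses the least possible amount, in order, among all estimators. Two-step methods such as the adaptive Lasso need not be 1-stable, because their penalties depend on the response. Theorem 1 bounds their Lipschitz constants from below whenever they perform like the oracle uniformly.

The results have several limitations. They are worst-case statements over the coefficients, and they measure stability in the fitted values. The constants have not been optimized, and our $n_0$ is very large. We do not claim that $\|\cdot\|_X$ can be computed efficiently. Finally, the lower bounds require that there be no false positives with the stated probability. We have not determined the trade-off when a small proportion of them is tolerated.

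## Appendix A. Proofs of the theorems

Replace $y$, $X$ and $\beta$ by $y/\sigma$, $X/\sqrt n$ and $\sqrt n\beta/\sigma$. The columns are then unit vectors, the noise is $z\sim\mathcal N(0,I_n)$, and $\tau=(\ln p)^{1/2}$. The ratios $\tau/a$ and $A/a$ are unchanged. Write $Q_S=I-P_S$, and let $Z$ denote a standard normal variable.

For an $L$-stable estimator, put $f(y)=X\hat\beta(y)$ and $b(\theta)=\theta-Ef(\theta+z)$ for $\theta\in\mathbb R^n$. Since $\theta\mapsto Ef(\theta+z)$ is $L$-Lipschitz,
$$
\langle b(\theta)-b(\theta'),\theta-\theta'\rangle\ge-(L-1)\|\theta-\theta'\|^2. \tag{A.1}
$$

**Lemma 1.** *Let $\psi$ be $L$-Lipschitz with $\Pr\{\psi(z)\le0\}\ge\Phi(s)$. For every $v\in\mathbb R^n$, $\psi(z+v)_+$ is stochastically smaller than $L(Z+\|v\|-s)_+$. In particular, if $s=0$, then $E\psi(z)_+\le L/2$ and $E\psi(z)_+^2\le L^2/2$.*

**Proof.** Let $F=\{\psi\le0\}$. The Neyman–Pearson lemma gives $\Pr(z+v\in F)\ge\Phi(s-\|v\|)$. The Gaussian isoperimetric inequality [2] states that the $u$-neighborhood of a set of Gaussian measure at least $\Phi(x)$ has measure at least $\Phi(x+u)$. Hence $\Pr\{\psi(z+v)\le Lu\}\ge\Phi(s-\|v\|+u)$ for $u\ge0$. ∎

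**The cascade design.** Let $0<\rho\le1/9$ and $D\ge1$, and let $m$ be a power of 2. Let $H$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$. Take $n\times m$ matrices $U_0,\dots,U_D$ whose columns $u_j$ are jointly orthonormal, and set
$$
X_0=U_0,\qquad X_d=\rho X_{d-1}H+(1-\rho^2)^{1/2}U_d\quad(1\le d\le D).
$$
Let $I_d$ index the columns of $X_d$ and $U_d$. For $j\in I_d$ and $g\in I_{d+1}$, write $H_{jg}$ for the corresponding entry of $H$.

For $d\le e$ we have $X_d^\top X_e=(\rho H)^{e-d}$, so the columns are unit vectors. Replacing $X_d$ by $X_dH^{-d}$ shows that the Gram matrix is orthogonally similar to the Kronecker product of $(\rho^{|d-e|})_{d,e}$ with the identity. Its eigenvalues therefore lie in
$$
\Big[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}\Big]\subset\Big[\frac45,\frac54\Big].
$$

We next define a finite family of *states* $(\beta,S)$, with $\beta$ supported in $S$. Put
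$$
\gamma_0=3a(4\sqrt m/\rho)^D,\qquad \gamma_d=\gamma_0(\rho/\sqrt m)^d .
$$
The state of depth 0 is $(\beta^0,I_0)$, where $\beta^0_j=\gamma_0$ for $j\in I_0$.

A state of depth $d<D$ will satisfy $I_d\subset S\subset I_0\cup\dots\cup I_d$. Its coefficients on $I_d$ will have a common absolute value $\gamma$, called its *size*. Given such a state and $j\in I_d$, put
$$
\theta=X\beta,\qquad R=S\setminus\{j\},\qquad r=Q_Rx_j,\qquad \nu=\|r\|^2,
$$
so that $\theta=P_R\theta+\beta_jr$. For $G\subset I_{d+1}$, define the *successor* $(\beta^G,R\cup G)$, of depth $d+1$, by
$$
\theta^G=X\beta^G=P_{R\cup G}(P_R\theta+\beta_jr/2). \tag{A.2}
$$
If $d+1<D$, only $G=I_{d+1}$ is allowed. If $d+1=D$, every $G$ is allowed. Part (a) of the next lemma shows that the recursion is well defined.

**Lemma 2.** *With this notation, $1-\rho^2\le\nu\le1$, and the following hold.*

*(a) For $g\in G$, the coefficient $\beta^G_g$ has the sign of $\beta_jH_{jg}$. These coefficients have a common absolute value in $[\rho\gamma/(4\sqrt m),\ \rho\gamma/\sqrt m]$.*

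*(b) The vector $\Delta=\theta-\theta^G$ is orthogonal to $V_R$, and $\|\Delta\|^2\le\gamma^2\nu$. Moreover, $\langle x_j,\Delta\rangle=\beta_j\nu'$ for some $\nu'\in[\nu/2,\nu]$, and $\langle x_g,\Delta\rangle=\beta_j\rho\nu H_{jg}/2$ for $g\in G$.*

*(c) Every state $(\beta,S)$ has $\operatorname{supp}(\beta)=S$ and $\beta\in\mathcal B(m(D+1),a,2\gamma_0\sqrt m)$.*

**Proof.** The vector $u_j$ is orthogonal to $V_R$, so $\nu\ge\langle x_j,u_j\rangle^2\ge1-\rho^2$. Since $I_d\setminus\{j\}\subset R$,
$$
Q_Rx_g=\rho H_{jg}r+(1-\rho^2)^{1/2}u_g\qquad(g\in I_{d+1}). \tag{A.3}
$$
Let $h=(H_{jg})_{g\in G}$. The vectors (A.3) with $g\in G$ have inner products $\rho\nu h$ with $r$, and their Gram matrix is
$$
\Gamma_G=(1-\rho^2)I+\rho^2\nu hh^\top .
$$
Hence
$$
\beta^G_g=\frac{\beta_j\rho H_{jg}}2\cdot\frac{\nu}{1-\rho^2+\rho^2\nu|G|/m}.
$$
The last fraction lies in $[1/2,2]$, which proves (a).

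We have $\Delta=\beta_j(r-P_{R\cup G}r/2)$, and both terms are orthogonal to $V_R$. Part (b) follows from this and (A.3), with $\nu'=\nu-\|P_{R\cup G}r\|^2/2$.

For (c), note that $\|\beta-\beta^G\|^2\le\frac54\|\Delta\|^2\le\frac54\gamma^2$, and that coordinate $j$ contributes $\gamma^2$. Every coordinate in $R$ thus changes by at most $\gamma/2$. By (a), sizes fall by a factor of at least 9 at each step and are never below $3a$. A coefficient that enters with absolute value $\gamma$ therefore changes by at most $9\gamma/16$ in total as long as it is not removed. It stays above $\gamma/3\ge a$ in absolute value. Finally, $\|\theta^G\|\le\|\theta\|$ by (A.2), so every state has $\|\beta\|\le(5/4)^{1/2}\gamma_0\sqrt m$. ∎

**Lemma 3.** *Let $X$ contain the columns of the cascade. Suppose that $t=(\ln m)^{1/2}\ge24$, $\rho\sqrt m\ge8$ and $a\ge t$, and put*
$$
\eta=\Big(\frac\rho4\Big)^{2D}\frac t{12a}.
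$$
*If $\hat\beta$ is $(1+\eta/2)$-stable and controls false positives at level $1/2$ on $\mathcal B(m(D+1),a,2\gamma_0\sqrt m)$, then*
$$
\|b(X\beta^0)\|\ge\eta\gamma_0\sqrt m\ge2^D .
$$

**Proof.** Let $L=1+\eta/2\le2$ and $\mu_d=(t/4)(\rho\sqrt m/4)^{D-d}$. Then $\mu_d/\gamma_d=\eta(4/\rho^2)^d$, so
$$
\mu_d\ge6,\qquad (L-1)\gamma_d\le\mu_d/2,\qquad \mu_0=\eta\gamma_0\ge2^D. \tag{A.4}
$$
By Lemma 2(a), sizes at depth $d$ are at most $\gamma_d$.

For a state $(\beta,S)$ with $\theta=X\beta$, let $\psi_\theta(z)=\|Q_Sf(\theta+z)\|$. This function is 2-Lipschitz, and it vanishes with probability at least $1/2$ by Lemma 2(c). Lemma 1 gives
$$
\|Q_Sb(\theta)\|\le E\psi_\theta(z)\le1,\qquad E\psi_\theta(z)^2\le2. \tag{A.5}
$$
Define numbers $w_i(\beta)$ by
$$
P_Sb(\theta)=\sum_{i\in S}\operatorname{sign}(\beta_i)\,w_i(\beta)\,x_i .
$$
For a state of depth $d$, put $W(\beta)=\sum_{i\in S\cap I_d}w_i(\beta)$.

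*Step 1: comparison with a successor.* Take a state of depth $d<D$ and size $\gamma$, an index $j\in I_d$, and a successor $\beta^G$. Lemma 2 and (A.5) give
$$
\langle b(\theta),\Delta\rangle\le\gamma\nu'w_j(\beta)+\|\Delta\|,\qquad
\langle b(\theta^G),\Delta\rangle\ge\frac{\gamma\rho\nu}{2\sqrt m}W(\beta^G)-\|\Delta\| .
$$
Insert these bounds into (A.1) and divide by $\gamma\nu$. Since $2/\sqrt\nu\le3$, we obtain
$$
\frac{\nu'}\nu\,w_j(\beta)\ge\frac{\rho}{2\sqrt m}W(\beta^G)-3-(L-1)\gamma_d. \tag{A.6}
$$

*Step 2: the last layer.* Fix a state of depth $D-1$ and $j\in I_{D-1}$. We show that $W(\beta^G)\ge m\mu_D$ for some $G\subset I_D$.

For $g\in G$, let $\pi_G=\|Q_{(R\cup G)\setminus\{g\}}x_g\|$. This does not depend on $g$, because $\pi_G^{-2}$ is a diagonal entry of $\Gamma_G^{-1}$ and these entries are equal. By (A.3), $(1-\rho^2)^{1/2}\le\pi_G\le1$. Set $\pi_\emptyset=1$.

Now let $g\in I_D\setminus G$ and $G'=G\cup\{g\}$. By (A.2), $\theta^G=P_{R\cup G}\theta^{G'}$. Hence
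$$
\theta^{G'}-\theta^G=\beta_g^{G'}Q_{R\cup G}x_g=s\,v_g ,
$$
where $v_g$ is a unit vector orthogonal to $V_{R\cup G}$ and $s=|\beta^{G'}_g|\pi_{G'}\in[t,\gamma_D]$. Apply (A.1) to $\theta^G+sv_g$ and $\theta^G+tv_g$, and use (A.4):
$$
\pi_{G'}w_g(\beta^{G'})=\langle b(\theta^{G'}),v_g\rangle\ge\langle b(\theta^G+tv_g),v_g\rangle-\frac t8\ge\frac{7t}8-E\psi_{\theta^G}(z+tv_g). \tag{A.7}
$$

We bound the last term by the second-moment argument used in sparse signal detection. By (A.3), distinct $g,g'\in I_D\setminus G$ satisfy $|\langle v_g,v_{g'}\rangle|\le\rho^2/\{m(1-\rho^2)\}\le1/m$. A Gaussian change of measure, the Cauchy–Schwarz inequality and (A.5) give
$$
\sum_{g\notin G}E\psi_{\theta^G}(z+tv_g)
=E\Big\{\psi_{\theta^G}(z)\sum_{g\notin G}e^{t\langle z,v_g\rangle-t^2/2}\Big\}
\le\Big(2\sum_{g,g'\notin G}e^{t^2\langle v_g,v_{g'}\rangle}\Big)^{1/2}\le3m .
$$
The last step uses $e^{t^2}=m$ and $e^{t^2/m}\le2$.

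Sum (A.7) over $g\notin G$, and average over all $2^m$ sets $G$. The map $(G,g)\mapsto(G\cup\{g\},g)$ is a bijection onto the pairs $(G',g)$ with $g\in G'$. Therefore
$$
2^{-m}\sum_G\pi_GW(\beta^G)\ge\frac{7mt}{16}-3m\ge\frac{mt}4=m\mu_D .
$$
Since $0<\pi_G\le1$, the claim follows.

*Step 3: induction.* We show by downward induction on $d<D$ that $w_j(\beta)\ge\mu_d$ for every state of depth $d$ and every $j\in I_d$. By Step 2 or the induction hypothesis, some successor has $W(\beta^G)\ge m\mu_{d+1}$. By (A.4), the right-hand side of (A.6) is then at least $2\mu_d-3-\mu_d/2\ge\mu_d$. Since $0<\nu'/\nu\le1$, this gives $w_j(\beta)\ge\mu_d$.

At depth 0 the columns are orthonormal, so $\|b(X\beta^0)\|\ge\mu_0\sqrt m$. ∎

**Proof of Theorem 1.** Choose $\rho\in(0,1/9]$ with $(1+\rho)/(1-\rho)\le\kappa$, and let $D=\lceil4\omega/\alpha\rceil$. Take one cascade for each power of two $m\le n^{\alpha/2}$, in mutually orthogonal subspaces. This uses at most $2(D+1)n^{\alpha/2}$ columns, which is at most $n^\alpha$ for large $n$. Complete the design with orthonormal columns orthogonal to these. Then (C2) holds.

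Given $q,a,A$, let $m$ be the largest power of two such that
$$
2\gamma_0\sqrt m=6a(4/\rho)^Dm^{(D+1)/2}\le A .
$$
By (C3), $n^{\alpha/2}\le A/a\le n^\omega$. For large $n$ this gives $n^{\alpha/(2D+2)}\le m\le n^{\alpha/2}$. Thus $m(D+1)\le q$, the numerical conditions of Lemma 3 hold, and $t\ge\{\alpha/(2D+2)\}^{1/2}\tau$.

It follows that $\eta\ge c_1\tau/a$ for some $c_1>0$ depending only on $\kappa,\alpha,\omega$. By maximality of $m$, we also have $\gamma_0\sqrt m\ge2^{-(D+3)/2}A$. If $c\le c_1/2$, Lemma 3 applies and gives
$$
\|E\hat\beta-\beta^0\|\ge\tfrac12\|b(X\beta^0)\|\ge c_12^{-(D+5)/2}A\tau/a .
$$
Take $c=c_12^{-(D+5)/2}$. ∎

**Proof of Theorem 2.** Let $\Omega$ be the penalty. The function $\Omega(\beta)+\zeta\|\beta\|^2/(2\kappa)$ is convex. By (C2), so is $\Omega_1(\beta)=\Omega(\beta)+\zeta\|X\beta\|^2/2$. As $\zeta\le1/2$, the objective is strictly convex, and Remark 1 shows that $\tilde\beta$ is $(1+2\zeta)$-stable.

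Let $S=\operatorname{supp}(\beta)$, and let $\beta^\circ$ be the least squares estimator on $S$. Since $\Pr(|Z|>2\tau)\le p^{-2}$, with probability at least $1-1/p$ we have
$$
|\beta^\circ_j-\beta_j|\le2\sqrt\kappa\,\tau\le a/4\quad(j\in S),\qquad |\langle x_j,Q_Sz\rangle|\le2\tau\quad(j\notin S).
$$
Each term of the penalty is constant for $|\beta_j|\ge a/2$. On this event $\beta^\circ$ is therefore stationary, so $\tilde\beta=\beta^\circ$, and its support is $S$.

Markov's inequality gives $\Pr(\|P_Sz\|>2\sqrt q)\le1/4$. Hence $\|X\tilde\beta-X\beta\|\le2\sqrt q$ with probability at least $1/2$. By Lemma 1, its mean is at most $3\sqrt q$. With (C2), this proves (i).

The vector $(1-\zeta)\tilde\beta$ minimizes $\|y-X\beta\|^2/2+(1-\zeta)\Omega_1\{\beta/(1-\zeta)\}$, whose penalty is convex. Its mean error is at most $3\sqrt{\kappa q}+\zeta A\le7\kappa A\tau/a$. This proves (ii). ∎

**Proof of Theorem 3.** (i) Let $B=\sup_{\beta\in\mathcal B}\|b(X\beta)\|$. It suffices to bound $B$ from below, so assume $B<\infty$. Put $N(\theta)=\sup_{y\in\mathbb R^n}\langle b(y),\theta\rangle$.

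Let $\theta=X\beta$ with $\|\beta\|_0\le q$, and fix $w\in\mathbb R^n$. For large $T$ we have $T\beta\in\mathcal B$, and hence $\|b(T\theta+w)\|\le B+2\|w\|$. By (A.1),
$$
\langle b(T\theta+w)-b(y),T\theta+w-y\rangle\ge0\quad\text{for every }y .
$$
Divide by $T$ and let $T\to\infty$. With the definition of $N$, this gives
$$
\lim_{T\to\infty}\langle b(T\theta+w),\theta\rangle=N(\theta),\qquad N(\theta)\le B\|\theta\|. \tag{A.8}
$$

Consider a step $\theta'=P_S\theta$ of a refitting path. Write $\theta-\theta'=sv$ with $s>0$ and $\|v\|=1$, and let $z_\delta=\Phi^{-1}(1-\delta)$. For large $T$, the 1-Lipschitz function $\langle f(T\theta'+z),v\rangle$ vanishes with probability at least $1-\delta$. By Lemma 1, for $t>0$,
$$
\langle b(T\theta'+tv),v\rangle\ge t-E(Z+t-z_\delta)_+=E\min(t,z_\delta-Z).
$$
Also $N(\theta)\ge\langle b(T\theta'+tv),\theta'+sv\rangle$. Let $T\to\infty$, using (A.8), and then let $t\to\infty$. We obtain $N(\theta)\ge N(\theta')+z_\delta s$.

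Any path can be extended to end at 0 by adding the empty model, and $N(0)=0$. Summing along the path and using (A.8) gives $B\ge z_\delta\ell_q(X)$.

(ii) Theorem 4(i), whose proof is independent of this one, shows that $\ell_q(X)<\infty$. By (D1),
$$
\|\beta\|_X\le(2\kappa q)^{1/2}\ell_q(X)\|X\beta\|\quad\text{when }\|\beta\|_0\le q. \tag{A.9}
$$
Every vector becomes $q$-sparse after one refit, so $\|\cdot\|_X$ is finite everywhere. It is a supremum of seminorms and dominates $\|\cdot\|_1$, so it is a norm. Remark 1 gives 1-stability.

Let $S=\operatorname{supp}(\beta)$, and work on the event $\|X^\top z\|_\infty<\lambda$, which has probability at least $1-\delta$. For $\xi\in\mathbb R^p$, let $\xi'$ be its refit on $S$. By definition, $\|\xi\|_X\ge\|\xi-\xi'\|_1+\|\xi'\|_X$. Since $X(\xi-\xi')$ is orthogonal to $V_S$,
$$
\tfrac12\|y-X\xi\|^2\ge\tfrac12\|y-X\xi'\|^2-\langle X^\top z,\xi-\xi'\rangle .
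$$
The objective is thus strictly smaller at $\xi'$ unless $\xi=\xi'$. Every minimizer is therefore supported in $S$.

By (A.9), the penalty is a Lipschitz function of the fit on $V_S$, so $\|X\hat\beta-P_Sy\|\le\lambda(2\kappa q)^{1/2}\ell_q(X)$. On the same event, $\|P_Sz\|\le\lambda(\kappa q)^{1/2}$. Hence
$$
\|X\hat\beta-X\beta\|<4\{\kappa q\ln(p/\delta)\}^{1/2}\ell_q(X).
$$
By Lemma 1, the mean exceeds this bound by at most $1/2$, which gives the stated risk. Under the condition on $a$, (D1) gives $\|\hat\beta-\beta\|<a$ on the event, so there are no false negatives either.

(iii) Let $N(\theta)=\min\{\Omega(\xi):X\xi=\theta\}$, a norm on the column space $V$ of $X$. Let $|S|\le q$ and $0\ne\theta'\in V_S$, and let $v\in V$ be a unit vector orthogonal to $V_S$. The event
$$
\langle z,v\rangle\ge1/2,\qquad\langle z,\theta'\rangle\le0,\qquad\|z\|\le10\sqrt n
$$
has probability greater than $0.1$. For each large $T$, we may thus choose $z$ in this event such that $y=T\theta'+z$ admits a parameter $\lambda$ and a fit $\hat\theta\in V_S$ with $\|\hat\theta-T\theta'\|\le K$.

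The residual $e=y-\hat\theta$ is bounded in $T$, and satisfies $\langle e,v\rangle\ge1/2$ and $\langle e,\theta'\rangle\le K\|\theta'\|$. Optimality gives $\langle e,\cdot\rangle\le\lambda N(\cdot)$ on $V$, with equality at $\hat\theta$. Since $\hat\theta/T\to\theta'\neq0$, the parameter $\lambda$ is also bounded. Passing to a subsequential limit of $(e,\lambda)$ gives
$$
\lambda N(\theta')=\langle e,\theta'\rangle\le K\|\theta'\|,\qquad \lambda N(\theta'+sv)\ge\lambda N(\theta')+s/2\quad(s\ge0).
$$
Thus $\lambda>0$, and
$$
N(\theta'+sv)\ge N(\theta')+\frac{s}{2K}\,\frac{N(\theta')}{\|\theta'\|}. \tag{A.10}
$$

Let $N_*=\max_jN(x_j)$, attained at $j_*$. Apply (A.10) with $S=\{j_*\}$, using continuity when $\theta'=0$. This gives $N(\theta)\ge N_*\|\theta\|/(2K)$ for all $\theta\in V$. By this bound and (A.10), a refitting step of length $s$ lowers $N$ by at least $sN_*/(4K^2)$. A unit starting point $X\beta$ has $N(X\beta)\le N_*\|\beta\|_1\le N_*\sqrt{\kappa q}$. Hence $\ell_q(X)\le4K^2\sqrt{\kappa q}$. ∎

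**Proof of Theorem 4.** (i) Rescale $X$ so that $\|\xi\|\le\|X\xi\|\le\kappa\|\xi\|$ for all $2q$-sparse $\xi$, and put $M=8\kappa$. We prove the following by downward induction on $|J|$: if $J\subset S_i$ for all $i\ge0$, then the path has length at most $M^{q-|J|}\|Q_J\theta_0\|$. The case $J=\emptyset$ is the assertion.

If $|J|=q$, the path is constant. Otherwise, append the model $J$ to the path and put $e_i=\|Q_J\theta_i\|$. Then $e_{i-1}^2-e_i^2=\|\theta_i-\theta_{i-1}\|^2$, and the last $e_i$ is zero. We divide the path into phases.

Suppose that a phase starts at time $i_0$ with $e_{i_0}>0$. Order the coefficients of $\theta_{i_0}$ on $S_{i_0}\setminus J$ by decreasing absolute value, and let $t_k$ be the Euclidean norm of those after the first $k$. Then $e_{i_0}\le\kappa t_0$. Let $k\ge1$ be the first index with $t_k\le t_{k-1}/M$, and put $t=t_{k-1}\ge M^{1-k}t_0$. The first $k$ coefficients are at least $3t/4$ in absolute value. Let $J'$ be the union of $J$ and their indices, so that $\|Q_{J'}\theta_{i_0}\|\le\kappa t_k\le t/8$.

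The phase ends at the first time $i_1>i_0$ with $J'\not\subset S_{i_1}$. For $i_0\le i<i_1$, the vector $P_{J'}\theta_i$ is constant and $\|Q_{J'}\theta_i\|\le t/8$. Hence $\|\theta_i-\theta_{i_0}\|\le t/4$, and the $k$ chosen coefficients remain at least $t/2$ in absolute value. The step at time $i_1$ sets one of them to zero, so its length $s$ is at least $t/2$.

By the induction hypothesis, the phase has length at most
$$
M^{q-|J|-k}t/8+s\le2M^{q-|J|-k}s .
$$
On the other hand,
$$
e_{i_0}-e_{i_1}\ge\frac{s^2}{2e_{i_0}}\ge\frac{st}{4\kappa t_0}\ge2sM^{-k}.
$$
The length of the phase is thus at most $M^{q-|J|}(e_{i_0}-e_{i_1})$. Summing over phases completes the induction.

(ii) Choose $\rho$ as in the proof of Theorem 1. Fix $m$ satisfying the conditions of Lemma 3, and let $D=\lfloor q/m\rfloor-1$. Since $\ell_q\ge1$, we may assume $D\ge1$. Let $X'$ be the cascade, which has $q'=m(D+1)\le q$ columns. Apply Lemma 3, with $a=t$, to the estimator of Theorem 3(ii) for $X'$ with $\delta=1/2$. This gives
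$$
2^D\le5\{\kappa q'\ln(2q')\}^{1/2}\ell_{q'}(X').
$$
Adding orthonormal columns orthogonal to $X'$ preserves (C2), and the resulting design has $\ell_q(X)\ge\ell_{q'}(X')$. As $m$ depends only on $\kappa$, the claim follows.

(iii) Let $m=\lceil64\sqrt n\rceil$, and assume $D\ge1$. Choose disjoint ordered blocks $I_1,\dots,I_D\subset\{2,\dots,p\}$ of size $m$. These columns and $x_1$ are almost surely linearly independent.

For a word $w=(i_1,\dots,i_d)\in\{1,\dots,m\}^d$, let $R_w$ consist of the first $i_k-1$ elements of $I_k$ for each $k\le d$. Let $e_w$ be the normalized residual of the $i_d$th column of $I_d$ after projection on $V_{R_w}$. For the empty word, let $R_\emptyset=\emptyset$ and $e_\emptyset=x_1$. Define $\Lambda_w=1$ for words of length $D$, and otherwise
$$
\Lambda_w=\sum_{i=1}^m|\langle e_w,e_{wi}\rangle|\,\Lambda_{wi}.
$$

We claim that each word $w$ of length $d$ has a sequence of models with the following two properties. The models lie between $R_w$ and $R_w\cup I_{d+1}\cup\dots\cup I_D$, and the last is $R_w$. From any $\theta\in V_{R_w}+\operatorname{span}(e_w)$, they generate a path of length at least $\Lambda_w|\langle\theta,e_w\rangle|$. Such a path necessarily ends at $P_{R_w}\theta$.

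For $d=D$, the single model $R_w$ will do. For $d<D$, first refit on $R_w\cup I_{d+1}$. Since $e_{w1},\dots,e_{wm}$ are the Gram–Schmidt vectors of this block, the result is
$$
P_{R_w}\theta+\langle\theta,e_w\rangle\sum_{i=1}^m\langle e_w,e_{wi}\rangle e_{wi}.
$$
Then apply the sequences for $wm,\dots,w1$, in that order. Each removes exactly one term of the sum, and the claim follows by induction. All models have size at most $mD\le q$, so $\ell_q(X)\ge\Lambda_\emptyset$.

Given $x_1$ and the first $d$ blocks, $e_{wi}$ is uniform on the unit sphere of $V_{R_w}^\perp$, a space that contains $e_w$. A standard Gaussian vector in this space has independent length and direction, and its mean length is at most $\sqrt n$. By Jensen's inequality, the conditional mean of $|\langle e_w,e_{wi}\rangle|^{-1/2}$ is therefore at most $n^{1/4}E|Z|^{-1/2}\le2n^{1/4}$.

The number $\Lambda_\emptyset$ is a sum of $m^D$ products, each having one factor $|\langle e_w,e_{wi}\rangle|$ from every block. Convexity of $x\mapsto x^{-1/2}$ and successive conditioning give
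$$
E\Lambda_\emptyset^{-1/2}\le m^{-D/2}(2n^{1/4})^D\le4^{-D}.
$$
Markov's inequality now yields $\Pr(\Lambda_\emptyset<4^D)\le2^{-D}$. ∎
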